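\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ok}{\hfill $\Box$}
\newcommand{\obj}{\mathit{Obj}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\first}{\mathit{first}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prune}{\textsc{Prune}}
\newcommand{\predict}{\textsc{Predict}}
\newenvironment{proof}{\par\noindent\emph{Proof:}}{\ok\par\medskip}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Rounds versus Communication in P2P Systems of Taxonomy-based Sources:
Bounds that Match up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Peers holding private taxonomies, linked by possibly cyclic mappings, can
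  answer a query by iterating to a fixpoint. If $a$ terms are visible across
  peers, this takes up to $a$ rounds of short messages. We determine how much
  communication is needed to finish in $r$ rounds instead, in a model with
  broadcast messages and unrestricted local computation. We first give a
  deterministic procedure that sends $O(ra^2\,2^{a/r})$ bits per peer and per
  object, whatever the size of the private taxonomies. We then suppose that $a$
  counts all the terms of the network and that conjunctions have at most $k$
  terms. For fixed $k$ and a fixed number of peers, a second procedure sends
  $O(ar\,(a/r)^k\log^{k+1}a)$ bits per object. For two peers, both bounds are
  optimal up to a factor polynomial in $a$, of degree independent of $k$, even
  against randomized protocols. In particular, on arbitrary taxonomies
  $\Theta(a/\log a)$ rounds are necessary and sufficient for $a^c$ bits per
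  object, for every fixed $c\geq 4$. This last result extends to two peers
  running full datalog, with $a$ the number of shared ground atoms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that each of $p$ peers owns a set of terms, indexes some objects under
them, and stores relationships such as $\mathtt{Fruit}\wedge\mathtt{Ripe}\preceq
\mathtt{Edible}$. Some relationships, called articulations, have terms of another
peer on their left-hand side. A query asks for the objects that fall under a
given term once the knowledge of all peers is put together. This is the model of
Meghini, Tzitzikas and Analyti~\cite{mta}. The answer is a least fixpoint. If
only $a$ terms are visible across peers, it can be reached in $a$ rounds, by
announcing such terms as they are derived. It can also be reached in one round,
by disclosing everything. We ask what the best protocol costs when $r$ rounds are
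allowed.

A fixpoint computation looks sequential, since each deduction may wait for the
previous one. It turns out that peers can anticipate each other's deductions, and
that the extent to which they can do so has a simple description. Messages are
broadcast, local computation is not charged, and logarithms are to base~2. In
this setting,
\begin{itemize}
\item we give a deterministic $r$-round procedure for arbitrary taxonomies, with
  cost $O(pra^2\,2^{a/r})$ bits per object (Theorem~\ref{thm:prune}). Plain
  look-ahead has $(a/r)\log r$ in the exponent, and at polynomial cost it saves
  only a constant factor in the number of rounds;
\item we give a deterministic $r$-round procedure for networks with $a$ terms in
  all and conjunctions of at most $k$ terms. For fixed $p$ and $k$ its cost is
  $O(ar\,(a/r)^k\log^{k+1}a)$ bits per object (Theorem~\ref{thm:predict}),
  although a peer may hold $\Theta(a^{k+1})$ relationships. Thus
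  $a^{1-1/k}$ rounds and $a^3$ bits suffice for every fixed $k\geq 2$ and large
  $a$;
\item we show that, for two peers, neither $2^{a/r}$ nor $(a/r)^k$ can be
  improved by more than a polynomial in $a$ of absolutely bounded degree
  (Theorem~\ref{thm:lower});
\item we derive the number of rounds that two peers running full datalog need
  under a polynomial communication budget (Corollary~\ref{cor:datalog}). This
  answers a quantitative form of the question with which~\cite{mta} ends.
\end{itemize}
The two procedures are the main contribution. The lower bounds adapt the
classical pointer chasing argument.

Section~\ref{sec:bg} reviews the known evaluation strategies, and
Section~\ref{sec:net} fixes the model. The procedures are the subject of
Sections~\ref{sec:prune} and~\ref{sec:predict}, the lower bounds of
Section~\ref{sec:lower}, and datalog of Section~\ref{sec:datalog}. Earlier work
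is discussed in Section~\ref{sec:rw}, and the remaining questions in
Section~\ref{sec:conc}.

\section{Background}
\label{sec:bg}

Algorithms for P2P systems with cyclic mappings follow a few strategies. Some
exchange partial answers until nothing new appears~\cite{franconi,serafini}.
Others move the relevant rules and data to the peer where the query was
posed~\cite{calvanese}. The procedure of~\cite{mta} unfolds the query along
cycle-free paths and answers each sub-query once. It performs no explicit
iteration, but its requests are nested as deeply as the paths are long, and their
number can be exponential in the size of the taxonomy. Whether iteration is
explicit or not, the latency of a protocol is governed by the number of
successive exchanges. This is the resource that we set against the volume of
communication.

There is an obvious way of trading one for the other, which we call
\emph{look-ahead}. Let $Y$ be the set of visible terms derived so far for an
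object. Each peer announces what it would derive from $Y\cup S$, for every set
$S$ of at most $s$ visible terms. After this round, either more than $s$ new
terms can be derived or the fixpoint has been reached. With $s=\lfloor
a/r\rfloor$, the computation ends within $r$ rounds. The number of sets $S$,
however, is $2^{\Theta((a/r)\log r)}$ for $2\leq r\leq a$. It is polynomial in
$a$ only when $r=\Omega(a)$.

\section{Networks of information sources}
\label{sec:net}

This section recalls the networks of~\cite{mta}, defines protocols, and reduces
query evaluation to the computation of a subset of the visible terms.

\subsection{The model}

We use the simplified form of taxonomies, and term queries. It is shown
in~\cite{mta} that negation-free DNF formulas, on the left of relationships or as
queries, can be reduced to this form.

\begin{definition}[Network]\rm
  A \emph{network} consists of a finite set $\obj$ of objects and of $p\geq 2$
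  peers with disjoint finite terminologies $T_1,\ldots,T_p$. Peer $i$ stores an
  interpretation $I_i:T_i\to 2^{\obj}$ and a set of relationships
  $u_1\wedge\ldots\wedge u_m\preceq h$, with \emph{head} $h\in T_i$. The
  \emph{tail} $\{u_1,\ldots,u_m\}$ lies either in $T_i$ or in the terminology of
  another peer, in which case the relationship is an \emph{articulation}. The
  answer $\ans(t)$ to a term $t$ is the extension of $t$ in the least
  interpretation that contains all the $I_i$ and satisfies all the
  relationships. \ok
\end{definition}

\begin{definition}[Interface]\rm
  An \emph{interface} is a set $A$ of terms containing the query term and all the
  terms that occur in tails of articulations. We write $a=|A|$ and assume
  $a\geq 2$. \ok
\end{definition}

\begin{definition}[Protocol]\rm
  All peers know $A$, $\obj$ and the query term. In each round of a
  \emph{protocol}, all peers simultaneously broadcast one self-delimiting binary
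  message each. A message depends on the sender's data and on the messages of the
  earlier rounds. After the last round, the owner of the query term outputs the
  answer. The \emph{cost} is the worst-case total length of the messages, and the
  \emph{cost per object} is the cost divided by $|\obj|$. A \emph{randomized}
  protocol may use shared random bits, and must classify each object correctly
  with probability at least $2/3$. \ok
\end{definition}

For two peers, this is ordinary two-party communication. In general, replacing
broadcasts by direct messages multiplies the cost by at most $p-1$. We always take
$1\leq r\leq a$.

\subsection{Foundations}
\label{sec:found}

A \emph{rule} is a pair $(B,h)$, where the tail $B$ is a possibly empty set of
terms and the head $h$ is a term. A set $Y$ \emph{violates} $(B,h)$ if
$B\subseteq Y$ and $h\notin Y$. For a finite set $R$ of rules, $\cl(R)$ is the
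least set that violates no rule of $R$. By forward chaining, $\cl(R)$ can be
listed as $y_1,\ldots,y_s$ so that each $y_j$ is the head of a rule of $R$ whose
tail lies in $\{y_1,\ldots,y_{j-1}\}$. We call such a list a \emph{derivation}.

Fix an object $o$. Let $\Gamma_i$ consist of the relationships of peer $i$, seen
as rules, and of the rules $(\emptyset,u)$ with $o\in I_i(u)$. Then $o\in\ans(t)$
if and only if $t\in\cl(\bigcup_i\Gamma_i)$. For a set $B$ of terms, let
$\cl_i(B)$ be the least superset of $B$ that violates no rule of $\Gamma_i$. The
\emph{interface rules} of peer $i$ are
\[
R_i=\{(B,h)~|~B\subseteq A,~h\in A\cap\cl_i(B)\}.
\]
For instance, let a peer store $\mathtt{Fruit}\wedge\mathtt{Ripe}\preceq
\mathtt{Edible}$ and the articulation $\mathtt{Maturo}\preceq\mathtt{Ripe}$, and
let $\mathtt{Edible}\in A$. If the peer indexes $o$ under $\mathtt{Fruit}$, then
$(\{\mathtt{Maturo}\},\mathtt{Edible})$ is one of its interface rules. So
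interface rules depend on the object, and may be unknown to the other peers even
when all relationships are public.

\begin{proposition}\label{prop:interface}\rm
  Let $\Gamma_1,\ldots,\Gamma_p$ be finite sets of rules, and let $A$ contain
  every term that occurs in two of them. Then
  $\cl(\bigcup_i R_i)=A\cap\cl(\bigcup_i\Gamma_i)$.
\end{proposition}
\begin{proof}
  Put $X=\cl(\bigcup_iR_i)$ and $W=\cl(\bigcup_i\Gamma_i)$. If $B\subseteq W$ then
  $\cl_i(B)\subseteq W$. So $A\cap W$ violates no interface rule, and
  $X\subseteq A\cap W$.

  Conversely, put $W_i=\cl_i(X)$ and $W'=\bigcup_iW_i$. Since $X$ violates no rule
  of $R_i$, we have $A\cap W_i=X$. Let a rule of $\Gamma_i$ have its tail in $W'$,
  and let $u$ be a term of that tail. If $u\in A$ then $u\in X\subseteq W_i$. If
  $u\notin A$ then $u$ occurs in no other $\Gamma_j$, so again $u\in W_i$. Hence
  the head is in $W_i$. Thus $W'$ violates no rule, $W\subseteq W'$, and
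  $A\cap W\subseteq X$.
\end{proof}

An interface satisfies the hypothesis of the Proposition. Query evaluation
therefore amounts to computing, for each object, the set
\[
X=\cl(R_1\cup\ldots\cup R_p)\subseteq A.
\]
We describe our procedures for one object. For several objects they are run side
by side, in the same rounds.

\section{Query evaluation on arbitrary taxonomies}
\label{sec:prune}

Look-ahead measures progress by the number of terms derived. We measure it by the
number of sets that may still be equal to $X$.

\subsection{The procedure}

The procedure \prune, given in Figure~\ref{fig:prune}, starts from a commonly
known family $\X_0$ of $M$ subsets of $A$, one of which is $X$. One can always
take $\X_0=2^A$. It uses the parameter $K=2aM^{1/r}$, and maintains a family $\X$
of \emph{candidates}, identical at all peers.

\begin{figure}[htbp]
{\small
\begin{tabbing}
xxxx \= xxx \= xxx \= \kill
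\prune, at peer $i$ \\
1. \> $\X\leftarrow\X_0$ \\
2. \> \textbf{repeat} $r$ times \\
3. \> \> $\theta\leftarrow|\X|/K$;~ $E\leftarrow\emptyset$;~
   $\mathcal{U}\leftarrow\X$ \\
4. \> \> \textbf{while} some $\rho\in R_i$ is violated by at least $\theta$
   members of $\mathcal{U}$ \textbf{do} \\
5. \> \> \> add $\rho$ to $E$, and remove from $\mathcal{U}$ the sets that
   violate $\rho$ \\
6. \> \> broadcast $E$ \\
7. \> \> $\mathcal{S}\leftarrow$ the members of $\X$ that violate no rule
   broadcast by any peer \\
8. \> \> $\Lambda\leftarrow$ all rules over $A$ that are violated by fewer than
   $\theta$ members of $\mathcal{S}$ \\
9. \> \> $Z\leftarrow\cl(\Lambda)$;~
   $\X\leftarrow\{Y\in\mathcal{S}~|~Y\subseteq Z\}$ \\
10. \> \textbf{return} the only member of $\X$
\end{tabbing}
}
\caption{The procedure \prune}\label{fig:prune}
\end{figure}

Candidates are discarded in two ways. Those that are too small are exposed by the
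rules that are sent (line 7). Those that are too large are exposed by the rules
that are \emph{not} sent (lines 8 and 9). Note that $\Lambda$ ranges over all
conceivable rules, whether or not a peer holds them. It is computed from common
knowledge, and it contains every rule that a peer could still be withholding.

\subsection{Correctness and complexity}

\begin{lemma}\label{lem:round}\rm
  Suppose that $X\in\X$ at the start of a round, and let $\X'$ be the family
  computed on line 9. Then each peer broadcasts at most $K$ rules, $X\in\X'$, and
  \[
  |\X'|\leq 1+a|\X|/K.
  \]
\end{lemma}
\begin{proof}
  Each execution of line 5 removes at least $\theta=|\X|/K>0$ sets from
  $\mathcal{U}$, so there are at most $K$ executions.

  The set $X$ violates no interface rule, hence $X\in\mathcal{S}$. When peer $i$
  leaves the loop, each rule of $R_i$ is violated by fewer than $\theta$ members
  of its family $\mathcal{U}$, and $\mathcal{S}\subseteq\mathcal{U}$. Therefore
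  $R_i\subseteq\Lambda$ for every $i$. It follows that $X\subseteq Z$, and so
  $X\in\X'$.

  Let $z_1,\ldots,z_s$ be a derivation of $Z$ from $\Lambda$, and let
  $\rho_j\in\Lambda$ be the rule used for $z_j$. A member $Y$ of $\X'$ other than
  $Z$ is a proper subset of $Z$. If $z_j$ is the first term missing from $Y$,
  then $Y$ violates $\rho_j$. Each $\rho_j$ is violated by fewer than $\theta$
  members of $\mathcal{S}$, and $s\leq a$. So there are at most $a\theta$ such
  sets $Y$.
\end{proof}

\begin{theorem}\label{thm:prune}\rm
  \prune\ is a deterministic $r$-round protocol after which every peer knows $X$.
  Its cost per object is at most $5pra^2M^{1/r}$. In particular, every network
  with an interface of $a$ terms can be queried in $r$ rounds at a cost per object
  of at most
  \[
  5\,p\,r\,a^2\,2^{a/r}.
  \]
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:round}, $X$ is always a candidate. If a round ends with
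  $|\X'|\geq 2$, then
  \[
  |\X'|\leq 2(|\X'|-1)\leq 2a|\X|/K=|\X|\,M^{-1/r}.
  \]
  If two candidates remained at the end, this would apply to all $r$ rounds and
  give $|\X|\leq 1$, a contradiction. Hence $\X=\{X\}$ on line 10.

  A rule, preceded by a continuation bit, takes $1+a+\lceil\log a\rceil\leq 2a$
  bits. So a message takes at most $2aK+1\leq 5a^2M^{1/r}$ bits, and there are
  $pr$ messages.
\end{proof}

When $\X_0=2^A$, the procedure also justifies its answer. Let $Y$ be the closure
of all the rules broadcast during the run. Then $Y$ violates none of them, and
$Y\subseteq X\subseteq Z$ in every round. So $Y$ is never discarded, and $Y=X$.
That is, the rules sent contain a derivation of $X$.

Public knowledge about the interface can reduce the number of rounds much
further.

\begin{corollary}\label{cor:chains}\rm
  Suppose that $A$ is partitioned into $d$ subsumption chains
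  $u_1\preceq u_2\preceq\ldots$ that are known to all peers. Then $d$ rounds
  suffice, at a cost per object of $O(pda^3)$.
\end{corollary}
\begin{proof}
  The set $X$ meets each chain in a final segment, so we can take
  $M\leq(a+1)^d$ and $r=d$.
\end{proof}

\section{Query evaluation with short tails}
\label{sec:predict}

In this section, $A$ is the set of \emph{all} terms of the network, and every
relationship has at most $k$ terms in its tail. Thus
$X=\cl(\bigcup_i\Gamma_i)$, and the peers work directly with the rules
$\Gamma_i$. A peer may hold $\Theta(a^{k+1})$ of them, and must guess which ones
will be needed next. We first show that a short hint about the future would make
good guesses possible. We then show how a peer can do without the hint.

\subsection{Foundations}

Fix a peer, write $\Gamma$ for its set of rules, and order $\Gamma$ linearly.
Let $\first(Y,h)$ be the first rule of $\Gamma$ with head $h$ and tail contained
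in $Y$, if there is one. Fix a real number $\lambda\geq 2$. Let $\mu$ be the
distribution of a random subset of $A$ that contains each term independently with
probability $1/\lambda$.

\begin{definition}[Likely rule]\rm
  For a family $\D\subseteq 2^A$ and a rule $\rho=(B,h)\in\Gamma$, let
  \[
  \D[\rho]=\{F\subseteq A~|~F\cup B\in\D\mbox{ and }\first(F\cup B,h)=\rho\}.
  \]
  The rule $\rho$ is \emph{likely} for $\D$ if $\mu(\D[\rho])>\mu(\D)/2$. \ok
\end{definition}

\begin{lemma}\label{lem:likely}\rm
  For every family $\D$, at most $2a\lambda^k$ rules are likely for $\D$.
\end{lemma}
\begin{proof}
  If $\D$ is empty, no rule is likely. Otherwise $\mu(\D)>0$. Fix a head $h$. For
  $\rho=(B,h)\in\Gamma$, let $\mathcal{G}_\rho$ be the family of those $G\in\D$
  with $\first(G,h)=\rho$. All members of $\mathcal{G}_\rho$ contain $B$. If $F$
  has distribution $\mu$, then $F\cup B$ has the distribution $\mu$ conditioned on
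  containing $B$. Hence
  \[
  \mu(\mathcal{G}_\rho)=\lambda^{-|B|}\,\mu(\D[\rho]),
  \]
  which exceeds $\lambda^{-k}\mu(\D)/2$ when $\rho$ is likely. The families
  $\mathcal{G}_\rho$ are disjoint subfamilies of $\D$. So at most $2\lambda^k$
  rules with head $h$ are likely, and there are $a$ heads.
\end{proof}

\begin{definition}[Hint]\rm
  A \emph{hint} is a partial function $\eta$ from $\{1,\ldots,r\}$ to $\Gamma$
  that is defined at no more than $2a/\lambda$ places. It determines families
  $\D_r,\ldots,\D_0$, in this order, by $\D_r=2^A$ and
  \[
  \D_{j-1}=\begin{cases}
    \D_j[\eta(j)] & \mbox{if $\eta(j)$ is defined,}\\
    \D_j & \mbox{otherwise.}
  \end{cases}
  \]
  For $1\leq j\leq r$, the \emph{list} $L_j(\eta)$ consists of the rules that are
  likely for $\D_j$, together with $\eta(j)$ if it is defined. \ok
\end{definition}

By Lemma~\ref{lem:likely}, each list has at most $2a\lambda^k+1$ rules. The
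families are defined backwards because the derived sets shrink when time is
reversed. What is learned about all subsets of a later set then remains true of
all earlier ones. This is what allows a single short hint to serve all heads and
all stages at once.

\begin{lemma}\label{lem:hint}\rm
  Let $s\leq r$, let $Y_1\subseteq\ldots\subseteq Y_s\subseteq A$, and let
  $h_1,\ldots,h_s$ be terms such that each $\rho_j=\first(Y_j,h_j)$ exists. Then
  there is a hint $\eta$ such that $\rho_j\in L_j(\eta)$ for all $j\leq s$.
\end{lemma}
\begin{proof}
  Leave $\eta$ undefined above $s$, so that $\D_s=2^A$. For $j=s,s-1,\ldots,1$,
  the family $\D_j$ is already determined. Put $\eta(j)=\rho_j$ if $\rho_j$ is not
  likely for $\D_j$, and leave $\eta(j)$ undefined otherwise. In both cases
  $\rho_j\in L_j(\eta)$. It remains to bound the number $m$ of places where $\eta$
  is defined.

  We claim that if $\D_j$ contains all subsets of $Y_j$, then so does $\D_{j-1}$.
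  Let $\rho_j=(B,h_j)$ and $F\subseteq Y_j$. Then $F\cup B\subseteq Y_j$, so
  $F\cup B\in\D_j$. Moreover $\first(F\cup B,h_j)=\rho_j$, because no earlier
  rule with head $h_j$ has its tail even in $Y_j$. Thus $F$ belongs to both $\D_j$
  and $\D_j[\rho_j]$, which proves the claim.

  The sets $Y_j$ are nested, so the claim gives $\emptyset\in\D_0$ by induction.
  At each place where $\eta$ is defined, $\mu(\D_{j-1})\leq\mu(\D_j)/2$. Therefore
  \[
  2^{-m}\geq\mu(\D_0)\geq(1-1/\lambda)^a\geq 2^{-2a/\lambda},
  \]
  where we used $1-x\geq 4^{-x}$ for $0\leq x\leq 1/2$. Hence
  $m\leq 2a/\lambda$.
\end{proof}

\subsection{The procedure}

The procedure \predict\ is given in Figure~\ref{fig:predict}. Each peer keeps a
private set $\HH$ of hints, and sends the rules on which a majority of them
agree. When the derivation stops at one of its own rules, the peer
records a \emph{miss} and discards the hints that failed to foresee that rule.
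Hints are never communicated. We take
\[
\lambda=4p(k+2)\,\frac{a}{r}\,\log(a+1),
\]
which is at least $2$ because $r\leq a$.

\begin{figure}[htbp]
{\small
\begin{tabbing}
xxxx \= xxx \= xxx \= \kill
\predict, at a peer with rules $\Gamma$ \\
1. \> $\HH\leftarrow$ the set of all hints;~ $s\leftarrow 0$ \\
2. \> \textbf{repeat} $r$ times \\
3. \> \> broadcast the rules that belong to $L_{s+1}(\eta)$ for more than half of
   the $\eta\in\HH$ \\
4. \> \> $Y\leftarrow\cl(\mbox{all rules broadcast so far by any peer})$ \\
5. \> \> \textbf{if} $Y$ violates a rule of $\Gamma$, with head $h$, say,
   \textbf{then} \\
6. \> \> \> $s\leftarrow s+1$;~ $\rho_s\leftarrow\first(Y,h)$ \\
7. \> \> \> $\HH\leftarrow\{\eta\in\HH~|~\rho_s\in L_s(\eta)\}$ \\
8. \> \textbf{return} $Y$
\end{tabbing}
}
\caption{The procedure \predict}\label{fig:predict}
\end{figure}

\subsection{Correctness and complexity}

\begin{theorem}\label{thm:predict}\rm
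  Let a network have $a$ terms in all, and tails of at most $k$ terms. Then
  \predict\ is a deterministic $r$-round protocol after which every peer knows
  $X$. Each peer sends at most $5a\lambda^k$ rules per round and per object. For
  fixed $p$ and $k$, the cost per object is
  \[
  O\bigl(a\,r\,(a/r)^k\log^{k+1}a\bigr).
  \]
\end{theorem}
\begin{proof}
  A peer has at most one miss per round, so $s+1\leq r$ whenever line 3 is
  executed. We have $|\Gamma|\leq a(a+1)^k$. A hint can be written as
  $\lfloor 2a/\lambda\rfloor$ entries, each of them a pair $(j,\rho)$ or a blank.
  So the number of hints is at most
  \[
  (r|\Gamma|+1)^{2a/\lambda}\leq(a+1)^{2(k+2)a/\lambda}=2^{r/(2p)}.
  \]

  Consider a miss. The rule $\rho_s$ chosen on line 6 has its tail in $Y$ and its
  head outside $Y$. By line 4, it has not been broadcast. By line 3 of the same
  round, it belongs to $L_s(\eta)$ for at most half of the $\eta\in\HH$. Hence
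  line 7 removes at least half of $\HH$.

  On the other hand, the sets $Y$ at which the misses of a peer occur are nested.
  Applied to the misses recorded up to any given moment, Lemma~\ref{lem:hint}
  provides a hint that has passed every execution of line 7 so far. So $\HH$ is
  never empty, and the peer has at most $r/(2p)$ misses.

  The peers have at most $r/2$ misses altogether. Hence in one of the $r$ rounds
  no peer has a miss. In that round $Y$ violates no rule of any peer, and so
  $Y\supseteq X$. Since only genuine rules are broadcast, $Y\subseteq X$ holds
  throughout. Thus $Y=X$ from that round on.

  Finally, each list has at most $2a\lambda^k+1$ rules. By averaging, at most
  $2(2a\lambda^k+1)\leq 5a\lambda^k$ rules belong to more than half of the lists
  on line 3. A rule takes $O(k\log a)$ bits and there are $pr$ messages, so the
  cost per object is $O(pkra\lambda^k\log a)$.
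\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now show that the factors $2^{a/r}$ and $(a/r)^k$ are unavoidable. The hard
networks have two peers, $P$ and $Q$, and their relationships contain no cycles.

\subsection{Pointer chasing}

Write $[n]=\{1,\ldots,n\}$. An \emph{instance} consists of a pointer $v_1\in[n]$,
tables $f_1,\ldots,f_{r-1}:[n]\to[n]$ and a table $f_r:[n]\to\{0,1\}$. Put
$v_{j+1}=f_j(v_j)$. The tables are held alternately by the two peers, with $f_r$
held by $Q$. The pointer $v_1$ is held by the peer that does not hold $f_1$. Peer
$P$ must output the bit $v_{r+1}$.

The next lemma follows the argument of Nisan and Wigderson~\cite{nw}. We give the
proof because we need simultaneous messages and many instances. It uses standard
facts on entropy $H$ and mutual information $I$, and Pinsker's
inequality~\cite{ct}.

\begin{lemma}\label{lem:pointer}\rm
  Let an $r$-round randomized protocol of cost $C$ solve $N$ instances, each with
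  probability at least $2/3$. Then $C/N\geq n/(18r)-r\log n$.
\end{lemma}
\begin{proof}
  Choose all initial pointers and table entries independently and uniformly. Fix
  the random bits of the protocol, and let $\Pi$ be its transcript. Fix one
  instance $o$, and let $D_o$ be its data. Below, $v_j$ and $f_j$ refer to $o$.

  For $1\leq j\leq r+1$, let $G_j$ consist of $v_1,\ldots,v_{j-1}$ and of the
  messages of the first $j-1$ rounds. Let $m_j$ be the message sent in round $j$
  by the holder of $f_j$. We obtain $G_{j+1}$ from $G_j$ by adding two items. One
  is $m_j$, which is determined by $G_j$ and the data of the holder of $f_j$. The
  other is $v_j$ together with the other message of round $j$, and it is
  determined by $G_j$ and the data of the other peer. By induction, the data of
  the two peers are independent given $G_j$. Consequently,
  \begin{enumerate}
  \item[(a)] $v_j$ and $m_j$ are independent given $G_j$;
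  \item[(b)] $f_j$ has the same distribution given $G_{j+1}$ as given
    $(G_j,m_j)$.
  \end{enumerate}

  Let $\Delta(U|W)$ be the total variation distance between the distribution of
  $U$ given $W$ and the uniform distribution on the range of $U$. Put
  $\delta_j=\Ex\,\Delta(v_j|G_j)$, so that $\delta_1=0$. By (a) and (b),
  $\delta_{j+1}$ is the expectation of $\Delta(f_j(x)|G_j,m_j)$, where $x$ is
  drawn from the distribution of $v_j$ given $G_j$. This quantity lies in
  $[0,1]$. So drawing $x$ uniformly instead changes the expectation by at most
  $\delta_j$. By the inequalities of Pinsker and Jensen, and since $(G_j,m_j)$ is
  part of $G_{r+1}$,
  \[
  \delta_{j+1}\leq\delta_j+\frac1n\sum_{x}\Ex\,\Delta(f_j(x)|G_j,m_j)
  \leq\delta_j+\Bigl(\frac1{2n}\sum_x I(f_j(x);G_{r+1})\Bigr)^{1/2}.
  \]
  The table entries are independent, so
  \[
  \sum_{j,x}I(f_j(x);G_{r+1})\leq I(D_o;G_{r+1})\leq I(D_o;\Pi)+r\log n.
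  \]
  Summing over $j$ and applying the Cauchy--Schwarz inequality, we obtain
  \[
  \delta_{r+1}\leq\Bigl(\frac{r\,(I(D_o;\Pi)+r\log n)}{2n}\Bigr)^{1/2}.
  \]

  Given $G_{r+1}$, the bit $v_{r+1}$ is determined by the data of $Q$, and the
  output by the data of $P$. They are independent, so the output is correct with
  probability at most $1/2+\delta_{r+1}$. The instances are independent, so
  $\sum_oI(D_o;\Pi)\leq H(\Pi)\leq C$. We average over $o$, using the concavity of
  the square root, and then over the random bits. This gives
  \[
  \frac23\leq\frac12+\Bigl(\frac{r\,(C/N+r\log n)}{2n}\Bigr)^{1/2},
  \]
  which is the stated bound.
\end{proof}

\subsection{Hard networks}

\begin{theorem}\label{thm:lower}\rm
  Let $w=\lfloor(a-2)/r\rfloor\geq 2$. The following bounds hold for every
  $r$-round protocol for two peers, deterministic or randomized.
  \begin{enumerate}
  \item[(i)] There is a fixed, publicly known set of relationships, with an
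    interface of $a$ terms, on which the cost per object is at least
    \[
    \frac{2^{a/r}}{144\,a}-a,
    \]
    whatever the number of objects.
  \item[(ii)] Let $1\leq k\leq w/2$. On networks with one object, $a$ terms in all,
    private relationships and tails of at most $k$ terms, the cost is at least
    \[
    \frac1{18r}\Bigl(\frac{a}{2kr}\Bigr)^k-a.
    \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  Take disjoint blocks $A_1,\ldots,A_r$ of $w$ terms each, and two more terms $t'$
  and $t$. Add unused terms to obtain a set $A$ of $a$ terms. The block $A_1$
  belongs to the holder of $v_1$, and $A_{j+1}$ to the holder of $f_j$. The term
  $t'$ belongs to $Q$, and the query term $t$ to $P$.

  For $1\leq\ell\leq w/2$, put $n=\binom{w}{\ell}$, and let
  $S_j(1),\ldots,S_j(n)$ be the subsets of $A_j$ of size $\ell$. We encode an
  instance by the following rules, each held by the owner of its head:
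  \begin{itemize}
  \item $(\emptyset,u)$, for $u\in S_1(v_1)$;
  \item $(S_j(x),u)$, for $j<r$, $x\in[n]$ and $u\in S_{j+1}(f_j(x))$;
  \item $(S_r(x),t')$, for each $x$ with $f_r(x)=1$;
  \item $(\{t'\},t)$.
  \end{itemize}
  No set $S_j(x)$ contains another. By induction on $j$, the closure meets $A_j$
  in exactly $S_j(v_j)$. Hence it contains $t$ if and only if $v_{r+1}=1$. Note
  that $r\log n\leq rw\leq a$, and that $w\geq a/r-2$.

  For (ii), take $\ell=k$. Store the rules of the first kind in the
  interpretation, and the others as articulations. Since $a/r\leq w+2\leq 2w$, we
  have $n\geq(w/k)^k\geq(a/(2kr))^k$. Lemma~\ref{lem:pointer} with $N=1$ gives the
  bound.

  For (i), take $\ell=\lfloor w/2\rfloor$, and give each object its own instance.
  The tables are moved into the interpretations as follows. The holder of $f_j$
  has a private copy $\bar u$ of each $u\in A_j$, with the articulation
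  $u\preceq\bar u$. Consider any potential rule $(\{u_1,\ldots,u_\ell\},h)$ of the
  second or third kind. Its holder has fresh private terms $e_0,\ldots,e_\ell$ for
  it, with the relationships
  \[
  e_{i-1}\wedge\bar u_i\preceq e_i\quad(1\leq i\leq\ell),\qquad e_\ell\preceq h.
  \]
  An object is indexed under $e_0$ exactly when the rule occurs in the encoding of
  its instance. The relationships no longer depend on the instances, $A$ is an
  interface, and an object is in $\ans(t)$ if and only if its bit $v_{r+1}$ is
  $1$. Finally, $n\geq 2^w/(w+1)\geq 2^{a/r}/(4(w+1))$ and $r(w+1)\leq 2a$. So
  $n/(18r)\geq 2^{a/r}/(144a)$, and Lemma~\ref{lem:pointer} applies.
\end{proof}

The network in part (i) has tails of at most two terms. So the assumption of
Theorem~\ref{thm:predict} that $a$ counts all terms, private ones included,
cannot be dropped.

\subsection{Synopsis}

We state the resulting trade-offs for two peers. They hold for deterministic and
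randomized protocols alike.

\begin{corollary}\label{cor:general}\rm
  Let $C\geq 32a^3$. Let $r^*$ be the least number of rounds in which all two-peer
  networks with an interface of $a$ terms can be queried at cost $C$ per object.
  Then
  \[
  \frac{a}{\log C+\log a+9}<r^*\leq
  \Bigl\lceil\frac{a}{\log C-3\log a-4}\Bigr\rceil.
  \]
  Hence $r^*=\Theta(a/\log a)$ for $C=a^c$ with fixed $c\geq 4$. If $C$ is
  superpolynomial in $a$ and $\log C=o(a)$, then $r^*=(1+o(1))\,a/\log C$.
\end{corollary}
\begin{proof}
  For $r$ equal to the right-hand side, $r\leq a$ and
  $2^{a/r}\leq C/(16a^3)$. So Theorem~\ref{thm:prune} gives a cost of at most $C$.
  For $r$ at most the left-hand side, $w\geq 2$ and $2^{a/r}\geq 512aC$. So
  Theorem~\ref{thm:lower}(i) gives a cost of at least $3C-a>C$.
\end{proof}

\begin{corollary}\label{cor:short}\rm
  Fix $k$ and $0<\delta<1$ with $\delta k\geq 2$, and let $a$ be large. On
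  two-peer networks with one object, $a$ terms in all and tails of at most $k$
  terms, the optimal cost of $\lceil a^{1-\delta}\rceil$ rounds lies between
  $a^{\delta k-1}$ and $a^{\delta k+2}$.
\end{corollary}
\begin{proof}
  Theorem~\ref{thm:predict} gives $O(a^{\delta k+2-\delta}\log^{k+1}a)$, and
  Theorem~\ref{thm:lower}(ii) gives $\Omega(a^{\delta k-1+\delta})-a$. The factor
  $a^\delta$ absorbs the constants and the logarithms, and
  $\delta k-1+\delta>1$.
\end{proof}

\section{Full datalog}
\label{sec:datalog}

It is asked in~\cite{mta} whether efficient evaluation survives when sources and
articulations are written in full datalog. In terms of rounds and communication,
our results answer this as follows.

Let each peer hold a datalog program and a finite database. Some predicates are
\emph{shared}, and their arguments range over a commonly known set of constants.
All other predicates are private to one peer, and may involve private constants.
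A query asks whether a shared ground atom belongs to the least model of the union
of all programs and databases.

Let $A$ be the set of shared ground atoms, and let $\Gamma_i$ consist of the facts
and of the ground instances of the rules of peer $i$. Then
Proposition~\ref{prop:interface} applies. So Theorem~\ref{thm:prune} holds as
stated, whatever the programs and however large the databases. If all derived
predicates are shared and each rule body has at most $k$ shared atoms, a peer can
evaluate its private atoms beforehand. Then Theorem~\ref{thm:predict} holds as
well.

\begin{corollary}\label{cor:datalog}\rm
  Fix $d\geq 1$ and $c\geq 4$. Let two peers share one predicate of arity $d$ over
  $m$ constants, and let the cost be limited to $m^{cd}$. Then $O(m^d/\log m)$
  rounds suffice for all programs and databases. There is a fixed pair of programs
  for which $\Omega(m^d/\log m)$ rounds are necessary, even with randomization and
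  on databases of size polynomial in $m$.
\end{corollary}
\begin{proof}
  Here $a=m^d$, and the upper bound follows as in Corollary~\ref{cor:general}. For
  the lower bound, call the shared predicate $S$. Give each peer the following
  program, in which $\bar x$ is a tuple of $d$ variables and all predicates except
  $S$ are private:
  \begin{align*}
    \mathit{At}(y) &\leftarrow \mathit{Start}(y)\\
    \mathit{At}(z) &\leftarrow \mathit{At}(y),\ \mathit{Next}(y,\bar x,z),\
      S(\bar x)\\
    S(\bar x) &\leftarrow \mathit{At}(y),\ \mathit{Out}(y,\bar x).
  \end{align*}
  Identify the terms of $A$ with $d$-tuples of constants. A rule
  $(\{u_1,\ldots,u_\ell\},h)$ is simulated by fresh private constants
  $e_0,\ldots,e_\ell$ and the facts $\mathit{Start}(e_0)$,
  $\mathit{Next}(e_{i-1},u_i,e_i)$ for $1\leq i\leq\ell$, and
  $\mathit{Out}(e_\ell,h)$.

  Put $r=\lfloor a/((c+1)\log a+9)\rfloor$, and simulate in this way the rules
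  that encode one instance in the proof of Theorem~\ref{thm:lower}, with
  $\ell=\lfloor w/2\rfloor$. The databases have $O(a^22^{a/r})=a^{O(1)}$ facts. By
  the calculation in Corollary~\ref{cor:general}, a protocol with at most $r$
  rounds costs more than $a^c$.
\end{proof}

\section{Related work}
\label{sec:rw}

The network model comes from~\cite{mta}. That paper, like the work on mappings
between databases~\cite{calvanese,franconi,serafini} and on propositional
peers~\cite{adjiman}, develops correct distributed algorithms, but does not
determine how communication depends on the number of rounds. Rounds have been
studied for other models of query processing, such as conjunctive queries on many
machines with bounded load~\cite{bks} and recursive queries about the
communication graph itself~\cite{gww}. We are not aware of earlier upper bounds of
the form $2^{a/r}a^{O(1)}$ or $(a/r)^ka^{O(1)}$ for least fixpoints.

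Pointer chasing goes back to Papadimitriou and Sipser~\cite{ps}. The randomized
lower bound is due to Nisan and Wigderson~\cite{nw}, and was sharpened by
Yehudayoff~\cite{yehudayoff}. Section~\ref{sec:lower} adds only an encoding and
routine changes to their setting. Variants of pointer chasing give lower bounds on
the number of passes for particular fixpoint problems on graphs, including
reachability~\cite{go} and cores~\cite{aglmm}. These concern budgets close to
linear, where our bounds are not tight.

In \prune, a peer conveys information by having nothing to send. The same happens
in Yannakakis' protocol for the clique versus independent set
problem~\cite{yannakakis}. The step that we believe to be new is to close the
empty set under all the rules that might have been withheld, and to observe that
this closure is contained in almost all candidates. The resulting logarithmic
saving recalls the speed-up of sequential computations by Dymond and
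Tompa~\cite{dt}, which concerns a different model and is obtained by pebbling.

\predict\ draws on two known methods. Following the majority of the hypotheses
that remain consistent is the halving algorithm of on-line
learning~\cite{littlestone}. Hints play the role of fingerprints in the container
method~\cite{kw,bms,st}, and the use of a product measure as the potential is
close to the container lemma of Campos and Samotij~\cite{cs}. Containers were used
in a communication protocol for convex sets by Braverman, Kol, Moran and
Saxena~\cite{bkms}. What Lemma~\ref{lem:hint} adds is a single fingerprint, built
backwards in time, for a whole chain of sets and for all heads.

Finally, Horn satisfiability can be treated as a problem of LP type, with up to
$a$ constraints in a basis. Clarkson's reweighting method~\cite{clarkson} and its
distributed versions~\cite{akz} then apply, but their bounds on the number of
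rounds are at least linear in the size of a basis. Both of our procedures go below
this.

\section{Conclusions}
\label{sec:conc}

For two peers, we have determined the communication needed to evaluate a query in
$r$ rounds, up to a factor polynomial in the size $a$ of the interface. It is
$2^{a/r}$ for arbitrary taxonomies and for datalog. It is $(a/r)^k$ when $a$
counts all terms and tails have at most a fixed number $k$ of terms. The upper
bounds are deterministic and allow cycles. The lower bounds allow randomization
and use no cycles.

Three questions are left open. Both procedures use exponential local computation,
and we do not know whether peers running in polynomial time can achieve the same
savings. The polynomial gap between our bounds matters for small budgets. In
particular, for $k=2$ we do not know whether $a^{1-\delta}$ rounds are possible
with $a^{1+O(\delta)}$ bits. Lastly, the cost of \predict\ contains a factor
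$p^{k+1}$, and we have no lower bound showing that such a dependence on the number
of peers is needed.

{\small
\begin{thebibliography}{99}

\bibitem{adjiman}
P.~Adjiman, P.~Chatalic, F.~Goasdou\'e, M.-C. Rousset, and L.~Simon.
Distributed reasoning in a peer-to-peer setting: Application to the semantic web.
{\em Journal of Artificial Intelligence Research}, 25:269--314, 2006.

\bibitem{aglmm}
S.~Assadi, P.~Ghosh, B.~Loff, P.~Mittal, and S.~Mukhopadhyay.
Polynomial pass semi-streaming lower bounds for $k$-cores and degeneracy.
In {\em Procs. of CCC}, 2024.

\bibitem{akz}
S.~Assadi, N.~Karpov, and Q.~Zhang.
Distributed and streaming linear programming in low dimensions.
In {\em Procs. of PODS}, 2019.

\bibitem{bms}
J.~Balogh, R.~Morris, and W.~Samotij.
Independent sets in hypergraphs.
{\em Journal of the AMS}, 28:669--709, 2015.

\bibitem{bks}
P.~Beame, P.~Koutris, and D.~Suciu.
Communication steps for parallel query processing.
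In {\em Procs. of PODS}, 2013. arXiv:1306.5972.

\bibitem{bkms}
M.~Braverman, G.~Kol, S.~Moran, and R.~R. Saxena.
Near optimal distributed learning of halfspaces for two parties.
In {\em Procs. of COLT}, 2021.

\bibitem{calvanese}
D.~Calvanese, G.~De~Giacomo, M.~Lenzerini, and R.~Rosati.
Logical foundations of peer-to-peer data integration.
In {\em Procs. of PODS}, pages 241--251, 2004.

\bibitem{cs}
M.~Campos and W.~Samotij.
Towards an optimal hypergraph container lemma.
Preprint, 2024.

\bibitem{clarkson}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is
small.
{\em Journal of the ACM}, 42(2):488--499, 1995.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{dt}
P.~W. Dymond and M.~Tompa.
Speedups of deterministic machines by synchronous parallel machines.
{\em Journal of Computer and System Sciences}, 30(2):149--161, 1985.

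\bibitem{franconi}
E.~Franconi, G.~M. Kuper, A.~Lopatenko, and I.~Zaihrayeu.
A distributed algorithm for robust data sharing and updates in P2P database
networks.
In {\em Procs. of the EDBT Workshop on P2P Computing and Databases}, pages
446--455, 2004.

\bibitem{gww}
S.~Grumbach, F.~Wang, and Z.~Wu.
On the distributed evaluation of recursive queries over graphs.
arXiv:0904.3157, 2009.

\bibitem{go}
V.~Guruswami and K.~Onak.
Superlinear lower bounds for multipass graph processing.
{\em Algorithmica}, 76(3):654--683, 2016.

\bibitem{kw}
D.~J. Kleitman and K.~J. Winston.
On the number of graphs without 4-cycles.
{\em Discrete Mathematics}, 41:167--172, 1982.

\bibitem{littlestone}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold
algorithm.
{\em Machine Learning}, 2:285--318, 1988.

\bibitem{mta}
C.~Meghini, Y.~Tzitzikas, and A.~Analyti.
Query evaluation in P2P systems of taxonomy-based sources: Algorithms, complexity,
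and optimizations.
arXiv:0709.3034, 2007.

\bibitem{nw}
N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
{\em SIAM Journal on Computing}, 22(1):211--219, 1993.

\bibitem{ps}
C.~H. Papadimitriou and M.~Sipser.
Communication complexity.
{\em Journal of Computer and System Sciences}, 28(2):260--269, 1984.

\bibitem{st}
D.~Saxton and A.~Thomason.
Hypergraph containers.
{\em Inventiones Mathematicae}, 201:925--992, 2015.

\bibitem{serafini}
L.~Serafini and C.~Ghidini.
Using wrapper agents to answer queries in distributed information systems.
In {\em Procs. of ADVIS}, pages 331--340, 2000.

\bibitem{yannakakis}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
{\em Journal of Computer and System Sciences}, 43(3):441--466, 1991.

\bibitem{yehudayoff}
A.~Yehudayoff.
Pointer chasing via triangular discrimination.
{\em Combinatorics, Probability and Computing}, 29(4):485--494, 2020.

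\end{thebibliography}
}

\end{document}
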